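# PanelIV: a complete filter for genetic instruments under feedback and latent confounding

Claude

*Autonomous unpublished manuscript*

## 1 Notation and background

This note determines exactly when conditional independencies prove that a genetic variant is a proper instrument. The UniqueIV theorem of Amar et al. [1] gives a sufficient condition. We give a necessary and sufficient one in the same setting, with cycles and hidden confounders (Theorem 2.1). We also show that their ImpIV theorem is false as stated, and that deciding whether a variant is provably improper is coNP-hard (Theorem 3.1). We first collect the required background; see [2, 3] for details.

**General notation.** Graphs are calligraphic, variables are italic, and sets are bold. The measured variables are $\boldsymbol O=\boldsymbol V\cup\boldsymbol T$, where $\boldsymbol V$ holds the variants and $\boldsymbol T$ holds the traits. We write $n=|\boldsymbol O|$.

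**Graphs.** A *diagram* $\mathcal D$ is a graph on $\boldsymbol O$ with directed and bidirected edges, no self loops, and no directed edge from $\boldsymbol T$ to $\boldsymbol V$. Directed cycles are allowed, and two nodes may be joined by edges of several types. A bidirected edge stands for a hidden common cause. General hidden structure reduces to this form by latent projection [4].

The *family* of a node is $Fa(Z)=\{Z\}\cup Pa(Z)$, and $An(Z)$ is its set of ancestors, including $Z$. Both extend to sets by union. A set $\boldsymbol A$ is *ancestral* if $Fa(\boldsymbol A)=\boldsymbol A$. In particular, $\boldsymbol V$ is ancestral. A *loop* is a strongly connected component of the directed edges, possibly a single node.

A *trek* is a path without colliders. Every node of a trek is an ancestor of one of its ends. A trek from $G$ to a node $Z\notin An(G)$ has an arrowhead at $Z$. Two nodes are joined by a trek exactly when their ancestor sets intersect or are joined by a bidirected edge.

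**D-separation in graphs with cycles.** We write $U\perp Z\mid\boldsymbol S$ for d-separation, which implies conditional independence in linear structural equation models with or without cycles [5]. Two nodes are *associated* if they are not d-separated by $\emptyset$, that is, if a trek joins them. Two diagrams are *equivalent* if they have the same d-separations.

The *districts* of an ancestral set $\boldsymbol A$ are its connected components under the bidirected edges inside $\boldsymbol A$. The *moral graph* $\mathcal M(\boldsymbol A)$ is the undirected graph on $\boldsymbol A$ in which two nodes are adjacent if both lie in $Fa(\Delta)$ for some district $\Delta$ of $\boldsymbol A$.

**Lemma 1.1. (Moralization [5–7])** $U\perp Z\mid\boldsymbol S$ if and only if $\boldsymbol S$ separates $U$ from $Z$ in $\mathcal M(An(\{U,Z\}\cup\boldsymbol S))$.

For directed graphs with cycles this is in [5]. To obtain the form above, replace each bidirected edge by a hidden parent. Two measured nodes are then morally adjacent, or joined through hidden nodes only, exactly when they lie in a common $Fa(\Delta)$.

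We use two simple facts.

* **(F1)** If $\boldsymbol A$ is ancestral in two equivalent diagrams, then $\mathcal M(\boldsymbol A)$ is the same in both. Indeed, $U$ and $Z$ are non-adjacent in it exactly when $U\perp Z\mid\boldsymbol A\setminus\{U,Z\}$.
* **(F2)** If $Z\in\boldsymbol A$ has no child in the ancestral set $\boldsymbol A$, then $Z$ and its neighbors in $\mathcal M(\boldsymbol A)$ form the family of its district.

**Causal discovery.** For acyclic diagrams, FCI finds all invariant edge marks [8], also when the variables come in known tiers [9]. Complete global and local algorithms exist for cyclic models under $\sigma$-separation [10, 11]. These results do not cover cyclic diagrams under d-separation, which is the setting of [1]. For that setting, the CCI algorithm is sound [12], and complete answers can be obtained by a satisfiability search over diagrams [13]. With general background knowledge, complete orientation is NP-hard even without cycles [14].

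**Instrumental variable analysis.** Complete criteria for instruments are available when the diagram is known and acyclic [15]. Conditioning sets can be learned from data once an instrument is given [16]. Other work tests instruments through inequalities [17], or through tetrad constraints and non-Gaussianity [18].

The closest work to ours is cGAUGE [1], which has three rules:

* *UniqueIV* accepts a variant that is linked to the exposure $X$ and can be separated from every other trait, provided $X$ and the outcome $Y$ are not adjacent in the trait skeleton.
* *ImpIV* rejects a variant that is linked to a minimal separating set of two associated traits $X$ and $Y$.
* *ExSep*, a form of Cooper's rule [19], infers that $X$ causes $Y$ when conditioning on $X$ removes an association between a variant and $Y$.

Without cycles, our characterization is close to the standard theory of ancestral graphs [20]. The main new step is completeness with cycles and hidden confounders together.

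## 2 Graphical analysis for certifying instruments

### 2.1 Input data

We are given a variant $G\in\boldsymbol V$, a set of exposures $\boldsymbol X\subset\boldsymbol T$, an outcome $Y\in\boldsymbol T\setminus\boldsymbol X$, and a conditional independence test. The setting of [1] is $\boldsymbol X=\{X\}$. Larger sets arise in multivariable Mendelian randomization. Exogenous covariates that are included in every test block all paths through them, so we omit them from the diagram.

**Definition 2.1.** A *bypass* to $Z$ is a trek from $G$ to $Z$ that contains no exposure. The variant $G$ is a *proper instrument* relative to $(\boldsymbol X,Y)$ if it is associated with some exposure and there is no bypass to $Y$.

This is Pearl's graphical definition with an empty conditioning set [2, Definition 7.4.1]. No exposure is an ancestor of $G$, so a trek from $G$ has an arrowhead at each exposure on it. The bypasses are therefore the treks from $G$ that remain after all edges into $\boldsymbol X$ are deleted.

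### 2.2 Assumptions

We assume that the test returns the d-separations of the true diagram $\mathcal D$. This amounts to the Markov property, faithfulness, no selection bias and no testing errors. Variants may depend on each other and may be confounded with traits.

**Definition 2.2.** Let $\mathfrak K$ be a class of diagrams that contains $\mathcal D$, by default the class of all diagrams. The variant $G$ is *certified* if it is proper in every member of $\mathfrak K$ that is equivalent to $\mathcal D$. It is *refuted* if it is proper in none of them.

The certified variants are exactly those that a rule based on conditional independencies and on $\mathfrak K$ can accept without risk of error.

Our completeness result assumes that **no loop contains two exposures**. This holds automatically for a single exposure, and for any exposure set in an acyclic diagram. Section 3.2 shows that it cannot be dropped.

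### 2.3 PanelIV: an overview

UniqueIV gives up on a variant once it is linked to a second trait. We instead remove that trait from the analysis, forbid conditioning on it, and test again.

**Definition 2.3.** A set $\boldsymbol C\subseteq\boldsymbol O\setminus\{G\}$ is a *panel* if for every $Z\in\boldsymbol C\setminus\boldsymbol X$ there is a set $\boldsymbol S\subseteq\boldsymbol C\setminus\{Z\}$ with $G\perp Z\mid\boldsymbol S$. It is a *$k$-panel* if all these sets can be chosen with $|\boldsymbol S|\le k$.

PanelIV of order $k$ has three steps:

1. **Initialization**: set $\boldsymbol C=\boldsymbol O\setminus\{G\}$.
2. **Removal**: while some $Z\in\boldsymbol C\setminus\boldsymbol X$ is not separated from $G$ by any subset of $\boldsymbol C\setminus\{Z\}$ of size at most $k$, remove $Z$ from $\boldsymbol C$.
3. **Decision**: accept $G$ if $Y\in\boldsymbol C$ and $G$ is associated with some exposure.

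The final set is a $k$-panel. No member of any $k$-panel is ever removed, because the first one to be removed would still have its separating set available. Hence step 2 returns the largest $k$-panel, whatever the order of removals. If test results are stored, it uses at most

$$(n-1)\sum_{i\le k}\binom{n-2}{i}\tag{1}$$

tests. The filter is sound for every $k$ and every exposure set.

**Lemma 2.1.** If $Y$ belongs to a panel, then no diagram equivalent to $\mathcal D$ has a bypass to $Y$.

*Proof.* Suppose that one does. Let $Z$ be the first node of the bypass that lies in the panel $\boldsymbol C$. Then $Z\in\boldsymbol C\setminus\boldsymbol X$. The subpath from $G$ to $Z$ has no collider and no interior node in $\boldsymbol C$, so no subset of $\boldsymbol C\setminus\{Z\}$ blocks it. This contradicts Definition 2.3. □

For the converse we must construct, whenever $Y$ is in no panel, an equivalent diagram with a bypass to $Y$.

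### 2.4 Equivalent diagrams

Let $\Delta_Z$ be the district of $Z$ in $An(Z)$. We use three *moves*.

* **(M1)** Add $P\to Z$, where $P\ne Z$ and $P\in Fa(\Delta_Z)$.
* **(M2)** Add $P\leftrightarrow Z$, where $P\ne Z$ and $P$ has a bidirected edge to a node of $\Delta_Z$.
* **(M3)** Take a permutation $\pi$ of $\boldsymbol O$ with $Z\in Fa(\pi(Z))$ for all $Z$. Give each $Z$ the new family $Fa'(Z)=Fa(\pi(Z))$. Put $U\leftrightarrow Z$ in the new graph exactly when $\pi(U)\leftrightarrow\pi(Z)$ was in the old one.

The first two are versions of the familiar addition of an edge along an inducing path [20]. The third reassigns equations to variables, as in the cycle reversal of Lacerda et al. [21]. Here each equation also carries its hidden causes with it.

**Lemma 2.2.** Each move produces an equivalent diagram with the same ancestor relation.

*Proof.* We show that the ancestral sets and their moral graphs do not change. This suffices by Lemma 1.1, since $An(Z)$ is the smallest ancestral set containing $Z$. It also keeps $\boldsymbol V$ ancestral, so the result is a diagram.

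In (M1), $P$ is already an ancestor of $Z$, so the ancestral sets are unchanged. In any ancestral set containing $Z$, the district of $Z$ contains $\Delta_Z$, so its family already contains $P$.

In (M2), no directed edge changes. Any ancestral set containing $P$ and $Z$ contains $\Delta_Z$, so $P$ and $Z$ already share a district of it.

In (M3), let $\boldsymbol A$ be ancestral in the old graph. For $Z\in\boldsymbol A$ we have $\pi^{-1}(Z)\in Fa(Z)\subseteq\boldsymbol A$. Hence $\pi(\boldsymbol A)=\boldsymbol A$ and $Fa'(\boldsymbol A)=\boldsymbol A$. Since $Z\in Fa(Z)=Fa'(\pi^{-1}(Z))$, the permutation $\pi^{-1}$ defines a move back to the old graph. The two graphs therefore have the same ancestral sets. The new districts of $\boldsymbol A$ are the sets $\pi^{-1}(\Delta)$, where $\Delta$ is an old district, and $Fa'(\pi^{-1}(\Delta))=Fa(\Delta)$. □

**Definition 2.4.** A class of diagrams is *admissible* if it is closed under the three moves.

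The class of all diagrams is admissible. By Lemma 2.2, so is any class defined by conditions on the ancestor relation, such as acyclicity or a temporal order. The diagrams with no bidirected edges, and those with none between $\boldsymbol V$ and $\boldsymbol T$, also form admissible classes. This is because (M2) only joins nodes already connected by bidirected edges, and (M3) maps $\boldsymbol V$ to itself. Intersections of admissible classes are admissible.

### 2.5 Analysis of feedback loops

The next lemma shows that a single exposure cannot shield any part of its own loop.

**Lemma 2.3.** Let $\boldsymbol K$ be a loop that is disjoint from $An(G)$ and contains at most one exposure. Suppose there is a trek from $G$ to some $U\in\boldsymbol K$ whose other nodes lie outside $\boldsymbol K\cup\boldsymbol X$. Then for each $Z\in\boldsymbol K\setminus\boldsymbol X$, at most one move produces a diagram with a bypass to $Z$.

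*Proof.* The trek ends with $R\to U$ or $R\leftrightarrow U$, since $U\notin An(G)$. Take a directed path $U=P_0\to\dots\to P_m=Z$ inside $\boldsymbol K$. If it contains no exposure, appending it to the trek gives a bypass.

Otherwise the only exposure in $\boldsymbol K$ is $X=P_i$ for some $i<m$. Choose a directed cycle in $\boldsymbol K$ through the edge $P_i\to P_{i+1}$. Let $\pi$ send each node of this cycle to its successor and fix all other nodes. Apply (M3) with $\pi$, and put $U'=\pi^{-1}(U)$.

Define a bijection $\nu:\boldsymbol K\setminus\{Z\}\to\boldsymbol K\setminus\{U\}$ by $\nu(P_j)=P_{j+1}$ for $j<m$, and $\nu(Q)=Q$ for nodes off the path. Then

$$\tau=\pi^{-1}\circ\nu:\ \boldsymbol K\setminus\{Z\}\longrightarrow\boldsymbol K\setminus\{U'\}$$

is a bijection. It fixes $X$, because $\nu(X)=P_{i+1}=\pi(X)$.

Follow the sequence $U',\tau(U'),\tau^2(U'),\dots$ for as long as it is defined. Its terms are distinct, since $\tau$ is injective and $U'$ is not in its image. It must therefore end, and it can only end at $Z$. It does not contain $X$, which would be repeated at the next step. Each term $Q\ne Z$ satisfies

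$$Q\in Fa(\nu(Q))=Fa'(\tau(Q)).$$

So in the new diagram the sequence is a directed path from $U'$ to $Z$ inside $\boldsymbol K\setminus\{X\}$.

The permutation fixes all nodes of the trek other than $U$, so the edges among them are unchanged. The last edge of the trek becomes $R\to U'$ or $R\leftrightarrow U'$. Appending the directed path gives a bypass to $Z$. □

### 2.6 Analysis of the filter

**Definition 2.5.** For $Z\ne G$, let $Bd(Z)$ be the set of neighbors of $Z$ in $\mathcal M(An(\{G,Z\}))$. A *chain* to $Z$ is a sequence $G=Z_0,Z_1,\dots,Z_r=Z$ that contains no exposure and has $Z_i\ne G$ and $Z_{i-1}\in Bd(Z_i)$ for $1\le i\le r$.

The set $Bd(Z)$ is the analog of the D-SEP set of [3]. By the proof of Lemma 2.2, moves change neither these sets nor the chains. We regard $G$ alone as both a chain and a bypass to $G$.

**Lemma 2.4.** Suppose that no loop contains two exposures. Let $Z\notin\boldsymbol X\cup\{G\}$, and suppose there is a bypass $\beta$ to some $P\in Bd(Z)$. Then at most two moves produce a diagram with a bypass to $Z$.

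*Proof.* If $Z\in An(G)$, a directed path from $Z$ to $G$ lies in $\boldsymbol V$ and is already a bypass. So assume $Z\notin An(G)$. The loop $\boldsymbol K$ of $Z$ is then disjoint from $An(G)$. It is enough to obtain the trek required by Lemma 2.3 using at most one move.

If $\beta$ meets $\boldsymbol K$, we stop it at its first node in $\boldsymbol K$ and are done. Assume that it does not. In particular, $P\notin\boldsymbol K$.

Since $P\in Bd(Z)$, some district $\Delta$ of $An(\{G,Z\})$ has $P,Z\in Fa(\Delta)$. Thus $\Delta$ contains a path

$$Q_0\leftrightarrow\dots\leftrightarrow Q_m=U,\qquad m\ge0,$$

with $P\in Fa(Q_0)$ and $Z\in Fa(U)$. We have $U\notin An(G)$, since otherwise $Z\in An(G)$. Hence $U\in An(Z)$, which gives $U\in\boldsymbol K$ and $An(U)=An(Z)$.

*Case 1: no $Q_j$ lies in $An(G)$.* Then the whole path lies in $An(U)$, and so in $\Delta_U$. Move (M1) adds $P\to U$, if it is not already present. The path $\beta$ followed by this edge is the required trek.

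*Case 2: some $Q_j$ lies in $An(G)$.* Take the largest such $j$, which is less than $m$. The nodes $Q_{j+1},\dots,Q_m$ lie in $An(U)$, and so in $\Delta_U$. Move (M2) adds $Q_j\leftrightarrow U$, if it is not already present. Then $G\leftarrow\dots\leftarrow Q_j\leftrightarrow U$ is a trek, where possibly $Q_j=G$. Its nodes other than $U$ lie in $An(G)$, which is disjoint from $\boldsymbol K\cup\boldsymbol X$. □

**Theorem 2.1. (PanelIV)** Let $\mathfrak K$ be an admissible class containing $\mathcal D$. Suppose that $G$ is associated with some exposure and that no loop of $\mathcal D$ contains two exposures. The following are equivalent:

(a) $G$ is certified relative to $(\boldsymbol X,Y)$.

(b) $Y$ belongs to a panel, that is, PanelIV of order $n-2$ accepts $G$.

(c) $\mathcal D$ has no chain to $Y$.

Order $k$ suffices in (b) if $|Bd(Z)|\le k$ for every non-exposure $Z$ in the largest panel that is associated with $G$.

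*Proof.* (b) implies (a) by Lemma 2.1.

To show that (a) implies (c), suppose that $Z_0,\dots,Z_r$ is a chain to $Y$. Moves preserve the chain and the loops, so we can apply Lemma 2.4 to $Z_1,\dots,Z_r$ in turn. The resulting diagram belongs to $\mathfrak K$, is equivalent to $\mathcal D$, and has a bypass to $Y$. So (a) fails.

To show that (c) implies (b), let $\boldsymbol C$ be the set of nodes to which there is no chain. Then $Y\in\boldsymbol C$ and $G\notin\boldsymbol C$. Take $Z\in\boldsymbol C\setminus\boldsymbol X$. A chain to a member of $Bd(Z)$ would extend to $Z$, so $Bd(Z)\subseteq\boldsymbol C$, and in particular $G\notin Bd(Z)$. Adding $Bd(Z)$ to $\{G,Z\}$ adds no ancestors, and $Bd(Z)$ contains every neighbor of $Z$ in the corresponding moral graph. Lemma 1.1 gives $G\perp Z\mid Bd(Z)$. Hence $\boldsymbol C$ is a panel.

For nodes not associated with $G$ we may use $\emptyset$ in place of $Bd(Z)$. Under the stated bound, $\boldsymbol C$ is therefore a $k$-panel. □

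Given $\mathcal D$, condition (c) is a reachability problem and can be checked in polynomial time. Condition (b) does not involve $\mathfrak K$. Thus, under the hypotheses of the theorem, even knowing every ancestor relation of the true diagram would certify no additional variant.

UniqueIV is the special case in which $\boldsymbol T$ itself is a panel, and its requirement that $X$ and $Y$ be non-adjacent is unnecessary. The ExSep pattern is the case in which $\{X,Y\}$ is a panel. Its conclusion extends to all panels.

**Corollary 2.1.** If $Y$ belongs to a panel and is associated with $G$, then some exposure is an ancestor of $Y$ in every equivalent diagram.

*Proof.* Each such diagram has a trek from $G$ to $Y$, and by Lemma 2.1 this trek contains an exposure. The exposure is not an ancestor of $G$, so it is an ancestor of $Y$. □

The filter also covers the nonlinear feedback models for which $\sigma$-separation replaces d-separation [4, 10].

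**Corollary 2.2.** If panels and equivalence are defined by $\sigma$-separation, and $G$ is associated with some exposure, then (a) and (b) are equivalent for the class of all diagrams and for every exposure set.

*Proof.* A trek with no interior node in $\boldsymbol S$ is not $\sigma$-blocked by $\boldsymbol S$, so the proof of Lemma 2.1 applies.

For the converse, $\mathcal D$ has an acyclification [10]. This is an acyclic mixed graph whose d-separations are the $\sigma$-separations of $\mathcal D$, and whose directed edges run from ancestors to descendants in $\mathcal D$. It is therefore a diagram. If (b) fails, Theorem 2.1 for the acyclic class gives an acyclic diagram with these separations and a bypass to $Y$. The two separation criteria agree on acyclic diagrams, so (a) fails. □

## 3 Limits of conditional independence filters

### 3.1 Analysis of improper instruments

**Lemma 3.1.** There is an acyclic diagram without hidden variables in which $G$ is certified, neither UniqueIV nor ExSep applies to it, and ImpIV [1, Supplementary Note 1, Theorem 2.1] declares it improper.

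*Proof.* Take $G\to S\to X\to M\to Y$ and $S\leftarrow U\to Y$. We have

$$G\perp U,\qquad G\perp M\mid X,\qquad G\perp Y\mid\{M,U\}.$$

So $\{X,U,M,Y\}$ is a panel, and $G$ is certified. UniqueIV does not apply because $G$ is linked to $S$. ExSep does not apply because conditioning on $X$ opens $G\to S\leftarrow U\to Y$. Finally, $X$ and $Y$ are associated and $\{S,M\}$ is a minimal separating set for them, so ImpIV rejects $G$. □

The proof in [1] seeks an active path from $S$ to $Y$ that avoids $X$. Such a path need not extend to an active path from $G$, because $S$ may become a collider. The next theorem shows that, unless P = NP, no polynomial-time correction of ImpIV is complete, even when it is given a diagram equivalent to the true one.

**Theorem 3.1. (Refutation)** Given an acyclic diagram and a single exposure, deciding whether $G$ is refuted is coNP-hard. When $\mathfrak K$ is the class of acyclic diagrams, the problem is coNP-complete.

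*Proof.* We reduce from satisfiability of formulas in which each clause has only positive or only negative literals, which is NP-complete [22]. We may assume that clauses are non-empty and that every variable occurs. Write $i\in c$ if variable $i$ occurs in clause $c$.

The traits are $X$, $Y$, a node $U_i$ for each variable, and nodes $Q_c,B_c$ for each clause. The variants are $G$, $H$, and a node $H_c$ for each clause. The acyclic diagram $\mathcal D$ has the edges

$$G\to U_i\to Q_c\ \ (i\in c),\qquad Q_c\to X\to B_c\to Y,$$

$$G\to B_c,\qquad Q_c\leftrightarrow B_c,\qquad H_c\to B_c,\qquad H\to Y,$$

together with $B_c\leftrightarrow B_{c'}$ for distinct clauses of the same sign. Clearly $G$ is associated with $X$. We claim that some equivalent diagram has no bypass to $Y$ if and only if the formula is satisfiable.

*From an assignment to a diagram.* For each clause choose a variable $i(c)\in c$ that satisfies it. Replace each edge $G\to B_c$ by $U_{i(c)}\leftrightarrow B_c$. The ancestor relation does not change.

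Fix an ancestral set $\boldsymbol A$. In $\mathcal D$, each district of $\boldsymbol A$ with more than one node consists of the nodes $B_c\in\boldsymbol A$ of one sign, together with their nodes $Q_c$. After the replacement, such a district absorbs the corresponding nodes $U_{i(c)}$. Clauses of opposite signs choose different variables, so their districts stay distinct. The family of each enlarged district is unchanged: it already contained $Fa(U_{i(c)})=\{G,U_{i(c)}\}$, and it retains $G$ as a parent of $U_{i(c)}$.

Hence $\mathcal M(\boldsymbol A)$ is unchanged, and the new diagram is acyclic and equivalent to $\mathcal D$. In it, every trek from $G$ is a directed path, and every directed path from $G$ to $Y$ contains $X$.

*From a diagram to an assignment.* Let $\mathcal D'$ be any equivalent diagram, possibly cyclic, with no bypass to $Y$. A variant associated with a trait is associated with all descendants of that trait. Now $H$ is associated only with $Y$, and $H_c$ only with $B_c$ and $Y$. So in $\mathcal D'$ the node $Y$ has no child, and $B_c$ has no child other than possibly $Y$.

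Let $\boldsymbol A$ consist of all nodes except $Y$ and the $B_c$. The union of $\boldsymbol A$ with any set of nodes $B_c$ is ancestral in both diagrams. Let $\Gamma_c$ be the district of $B_c$ in $\boldsymbol A\cup\{B_c\}$, and let $\Gamma$ be the district of $Y$ in $\boldsymbol O$, both taken in $\mathcal D'$. By (F1) and (F2), their families in $\mathcal D'$ are

$$Fa'(\Gamma_c)=\{G,H_c,X,Q_c,B_c\}\cup\{U_i:i\in c\},$$

$$Fa'(\Gamma)=\{H,Y\}\cup\{B_c:c\text{ a clause}\}.$$

No $B_c$ lies in $\Gamma$, since otherwise $\Gamma_c\subseteq\Gamma$ and $G\in Fa'(\Gamma)$. Each $B_c$ therefore has a child in $\Gamma$, which must be $Y$. As there is no bypass, no edge joins $G$ and $B_c$. Nor does an edge join $G$ to $H_c$, $X$ or $Q_c$, because the set of all $U_i$ d-separates $G$ from each of them in $\mathcal D$.

However, $G\in Fa'(\Gamma_c)$, so $G$ has an edge to some node of $\Gamma_c$. It follows that $\Gamma_c$ contains a node $U_{i(c)}$ with $i(c)\in c$.

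Suppose $i(c)=i(c')$ for two clauses of opposite signs. Then $B_c$ and $B_{c'}$ share a district of $\boldsymbol A\cup\{B_c,B_{c'}\}$ in $\mathcal D'$, so they are adjacent in its moral graph. In $\mathcal D$ they are not, which contradicts (F1). We can therefore set each variable $i(c)$ according to the sign of $c$, and this satisfies the formula.

This proves hardness for both classes. For the acyclic class, an equivalent diagram in which $G$ is proper can be verified in polynomial time, since equivalence of acyclic mixed graphs can be [23]. □

### 3.2 Several exposures in one loop

The following reduction uses the idea of paths that avoid forbidden pairs [24].

**Theorem 3.2. (Shared loops)** If a loop may contain several exposures, deciding from $\mathcal D$ whether $G$ is certified is coNP-hard, even when $\mathcal D$ has no bidirected edges.

*Proof.* Take a 3-CNF formula with $m$ clauses. A *conflict* is a pair of occurrences of complementary literals. We may assume that there is at least one.

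Build a directed acyclic network $\mathcal N$ with hubs $G=J_0,J_1,\dots,J_m=Y$. Each literal occurrence in clause $j$ gives a directed route from $J_{j-1}$ to $J_j$, with one new interior node for each conflict containing that occurrence. Thus each conflict corresponds to two interior nodes. All nodes of $\mathcal N$ other than $G$ are traits.

We next define sets that will serve as families. For each trait $Z$ of $\mathcal N$, start with the set $\boldsymbol F_Z$ consisting of $Z$ and its parents in $\mathcal N$. For each conflict $\gamma$ with nodes $Z,Z'$:

* introduce two exposures $X_\gamma$ and $X'_\gamma$;
* add $X_\gamma$ to both $\boldsymbol F_Z$ and $\boldsymbol F_{Z'}$;
* create two more sets, $\boldsymbol E_Z=\{Z,X'_\gamma\}$ and $\boldsymbol E_{Z'}=\{Z',X'_\gamma\}$.

Finally, add to every set a new private variant. There are as many sets as traits.

Any bijection that assigns to each trait a set containing it defines a diagram with these families, parentless variants and no bidirected edges. Any two such diagrams differ by (M3), so they are equivalent. To obtain one, *close* one node of each conflict, say $Z$: assign $\boldsymbol F_Z$ to $X_\gamma$, $\boldsymbol E_Z$ to $Z$, and $\boldsymbol E_{Z'}$ to $X'_\gamma$. Each trait $Q$ of $\mathcal N$ that is not closed keeps $\boldsymbol F_Q$. Let $\mathcal D$ be any diagram obtained in this way. In it, $G$ is an ancestor of the exposure $X_\gamma$ of the first closed node in a topological order of $\mathcal N$, so $G$ is associated with an exposure.

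If the formula is satisfiable, choose a true occurrence in each clause. No two of them conflict, so we can close only nodes off their routes. These routes then form a bypass to $Y$.

Conversely, suppose an equivalent diagram $\mathcal D'$ has a bypass to $Y$. By (F1), its moral graph on $\boldsymbol O$ is the union of the cliques on our sets. For each set $\boldsymbol F$ of either kind, the private variant of $\boldsymbol F$ is morally adjacent to a trait. So some district of $\boldsymbol O$ in $\mathcal D'$ has both nodes in its family. That family is contained in $\boldsymbol F$, and the district contains a trait because $\boldsymbol V$ is ancestral.

The private variants make these districts distinct. By counting, each contains exactly one trait, which we call the *owner* of $\boldsymbol F$, and every trait owns one set. Each set contains its owner, along with the owner's parents and bidirected neighbors.

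No two variants are associated, so no edge joins two variants. Hence each edge of the bypass has an arrowhead at its later end, which is a trait. Both ends are nodes of $\mathcal N$ and lie in the set owned by the later end. This set must be some $\boldsymbol F_Z$, since each $\boldsymbol E_Z$ has only one node of $\mathcal N$. Call $Z$ *usable* if the owner of $\boldsymbol F_Z$ is not an exposure. We have shown that every edge of the bypass lies in $\boldsymbol F_Z$ for a usable $Z$.

Suppose that every route of some clause has an unusable interior node. Pick one on each route and cut $\mathcal N$ just before the picked nodes. The only sets $\boldsymbol F_Z$ with nodes on both sides of the cut are those of the picked nodes. The bypass cannot cross this cut, a contradiction.

So each clause has a route whose interior nodes are all usable. No two of these routes conflict, because $X_\gamma$ owns one of the two sets that contain it. The corresponding literals can all be made true. Thus $G$ is certified exactly when the formula is unsatisfiable. □

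Two exposures already suffice to break the equivalence in Theorem 2.1. Apply the construction to $x\wedge\neg x$, so that $G$ is certified and $\mathcal N$ is a single path $G,Z,J_1,Z',Y$. Closing $Z$ puts $Z$, $J_1$, $Z'$ and both exposures in one loop. Every initial segment of the path then lies in the moral graph of the ancestors of its last node. If a panel contained $Y$, Lemma 1.1 would prevent the first node of the path in that panel from being separated from $G$ within the panel.

### 3.3 Number of tests

The bound (1) is optimal up to a factor of $2n$ when $k=n-2$, and up to $O(n^2)$ for fixed $k\ge1$. The proof is a standard adversary argument that hides one separating set, as in [25].

**Theorem 3.3. (Test count)** Consider a deterministic procedure that uses only conditional independence tests and never accepts an improper variant. If it accepts every certified variant, it needs at least $2^{n-3}$ tests in the worst case. If it accepts every variant that PanelIV of order $k\ge1$ accepts, it needs at least $\binom{n-3}{k-1}$ tests.

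*Proof.* Let $\boldsymbol V=\{G\}$ and $\boldsymbol T=\{X,Y\}\cup\boldsymbol N$, with $|\boldsymbol N|=n-3$. For $\boldsymbol S\subseteq\boldsymbol N$, let $\mathcal D_{\boldsymbol S}$ have the path $G\to X\to Y$ and a bidirected edge between every two nodes of $\boldsymbol N\cup\{X\}$. Add $U\to Y$ for $U\in\boldsymbol S$, and $U\leftrightarrow Y$ for $U\in\boldsymbol N\setminus\boldsymbol S$. Let $\mathcal D_*$ be $\mathcal D_\emptyset$ with the extra edge $G\to Y$.

In all these diagrams, every two traits are adjacent, and so are $G$ and $X$. A set separates $G$ from $U\in\boldsymbol N$ exactly when it contains neither $X$ nor $Y$.

In $\mathcal D_{\boldsymbol S}$, a set separating $G$ from $Y$ must contain $X$. The paths through $G,X,U,Y$ then force it to contain $\boldsymbol S$ and no other node of $\boldsymbol N$. By Lemma 1.1, $\{X\}\cup\boldsymbol S$ does separate them. So $\mathcal D_{\boldsymbol S}$ and $\mathcal D_*$ differ in exactly one test. Moreover, $\boldsymbol T$ is an $(|\boldsymbol S|+1)$-panel in $\mathcal D_{\boldsymbol S}$, whereas $G$ is improper in $\mathcal D_*$.

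When run on $\mathcal D_*$, the procedure must therefore perform the distinguishing test of every $\mathcal D_{\boldsymbol S}$ on which it accepts. Counting all sets $\boldsymbol S$, or those of size $k-1$, gives the two bounds. □

In summary, for a single exposure a variant associated with it is provably proper exactly when the UniqueIV separation condition holds on some subset of the measured variables that contains the outcome. Given a diagram, this can be decided in polynomial time, whereas deciding that a variant is provably improper is coNP-hard. These results concern exact conditional independencies. They give no finite-sample guarantee, and other features of the distribution [17, 18] may carry further information.

## References

[1] Amar, D., Sinnott-Armstrong, N., Ashley, E. A. & Rivas, M. A. Graphical analysis for phenome-wide causal discovery in genotyped population-scale biobanks. *Nature Communications* **12**, 350 (2021).

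[2] Pearl, J. *Causality: Models, Reasoning and Inference* (Cambridge University Press, 2009), 2nd edn.

[3] Spirtes, P., Glymour, C. & Scheines, R. *Causation, Prediction, and Search* (MIT Press, 2000), 2nd edn.

[4] Forré, P. & Mooij, J. M. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775 (2017).

[5] Spirtes, P. Directed cyclic graphical representations of feedback models. In *UAI*, 491–498 (1995).

[6] Lauritzen, S. L., Dawid, A. P., Larsen, B. N. & Leimer, H.-G. Independence properties of directed Markov fields. *Networks* **20**, 491–505 (1990).

[7] Richardson, T. Markov properties for acyclic directed mixed graphs. *Scandinavian Journal of Statistics* **30**, 145–157 (2003).

[8] Zhang, J. On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. *Artificial Intelligence* **172**, 1873–1896 (2008).

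[9] Andrews, B., Spirtes, P. & Cooper, G. F. On the completeness of causal discovery in the presence of latent confounding with tiered background knowledge. In *AISTATS* (2020).

[10] Mooij, J. M. & Claassen, T. Constraint-based causal discovery using partial ancestral graphs in the presence of cycles. In *UAI* (2020).

[11] Li, Z. *et al.* Local constraint-based causal discovery in the presence of cycles and latent variables. arXiv:2612.36205 (2026).

[12] Strobl, E. V. A constraint-based algorithm for causal discovery with cycles, latent variables and selection bias. arXiv:1805.02087 (2018).

[13] Hyttinen, A., Hoyer, P. O., Eberhardt, F. & Järvisalo, M. Discovering cyclic causal models with latent variables: a general SAT-based procedure. In *UAI*, 301–310 (2013).

[14] Wang, T.-Z. & Zhou, Z.-H. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476 (2026).

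[15] Henckel, L., Buttenschön, M. & Maathuis, M. H. Graphical tools for selecting conditional instrumental sets. arXiv:2208.03697 (2022).

[16] Cheng, D. *et al.* Ancestral instrument method for causal inference without complete knowledge. arXiv:2201.03810 (2022).

[17] Pearl, J. On the testability of causal models with latent and instrumental variables. In *UAI* (1995).

[18] Silva, R. & Shimizu, S. Learning instrumental variables with structural and non-Gaussianity assumptions. *Journal of Machine Learning Research* **18** (2017).

[19] Cooper, G. F. A simple constraint-based algorithm for efficiently mining observational databases for causal relationships. *Data Mining and Knowledge Discovery* **1**, 203–224 (1997).

[20] Richardson, T. & Spirtes, P. Ancestral graph Markov models. *Annals of Statistics* **30**, 962–1030 (2002).

[21] Lacerda, G., Spirtes, P., Ramsey, J. & Hoyer, P. O. Discovering cyclic causal models by independent components analysis. In *UAI* (2008).

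[22] Garey, M. R. & Johnson, D. S. *Computers and Intractability* (Freeman, 1979).

[23] Hu, Z. & Evans, R. Faster algorithms for Markov equivalence. In *UAI* (2020).

[24] Gabow, H. N., Maheshwari, S. N. & Osterweil, L. J. On two problems in the generation of program test paths. *IEEE Transactions on Software Engineering* **SE-2**, 227–231 (1976).

[25] Zhang, J., Shiragur, K. & Uhler, C. Membership testing in Markov equivalence classes via independence queries. In *AISTATS* (2024).
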